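# Number of Newton Steps Needed to Reach the Hot Start in Nondegenerate Bound-Constrained Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyak and Griva observed that their primal-dual nonlinear rescaling method uses a number of Newton steps that hardly depends on the problem size. We determine how far such independence can hold in the worst case. We consider strongly convex quadratic problems with $n$ nonnegativity constraints, in which the eigenvalues of the Hessian, the positive components of the solution, and the positive multipliers lie in three fixed, known intervals. For deterministic methods that access the Hessian only by solving nonsingular linear systems, the optimal number of systems needed to identify the active set is

$$\frac{\log n}{2\log(1/\rho)}+\mathcal O(\log\log n),\qquad \rho=\frac{\sqrt K-1}{\sqrt K+1}.$$

Here $K$ is an explicit number, strictly smaller than the condition number bound $\kappa$. The upper bound is attained by a primal-dual method with one scaling parameter per constraint. When the intervals are balanced, the coefficient of $\log n$ has order $\kappa^{1/4}$, whereas the Peaceman–Rachford estimate gives $\kappa^{1/2}$.

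**Key Words.** Nonlinear rescaling, primal-dual methods, hot start, active set identification, lower complexity bounds.

## 1. Introduction

The primal-dual nonlinear rescaling (PDNR) method of Polyak and Griva (Ref. 1) has a very fast final phase. Under the standard second-order optimality conditions, the solution has a neighborhood in the maximum norm where one Newton step reduces the error bound by any prescribed factor (Ref. 1, Theorem 7.3). A point of this neighborhood is called a hot start, a notion that goes back to Ref. 2. Later variants converge locally with order 1.5 (Ref. 3) and order 2 (Ref. 4).

The total work therefore depends mainly on the cost of reaching the hot start. For an $\varepsilon_0$-neighborhood, estimate (82) of Ref. 1 allots $\mathcal O(\sqrt n\log\varepsilon_0^{-1})$ Newton steps to this phase. The experiments in the same paper show almost no growth with the size. This suggests a question: if all the constants in the second-order optimality conditions are independent of $n$, can the number of Newton steps be bounded independently of $n$? We answer it for quadratic problems with nonnegativity constraints.

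Upper bounds of order $\log n$ follow from known results, because linear convergence in the Euclidean norm eventually identifies a strictly complementary active set. Ref. 5 makes this explicit for the proximal gradient method. The best size-independent ratio per linear system known to us is

$$(\sqrt\kappa-1)/(\sqrt\kappa+1).$$

It belongs to the modulus method (Ref. 6), a form of Peaceman–Rachford splitting (Refs. 7–8), and it gives about $\frac14\sqrt\kappa\log n$ systems.

The closest lower bounds known to us concern particular algorithms: interior-point methods for linear programming (Refs. 9–10) and the primal-dual active set method under mesh refinement (Ref. 11). They do not address arbitrary Newton-type methods on problems that are uniformly well conditioned and uniformly strictly complementary.

Our first result is a primal-dual method that uses the bounds on the solution to rescale each constraint separately. After $s$ linear systems, it misclassifies $\mathcal O(n\rho^{2s})$ constraints, where $\rho$ is strictly smaller than the Peaceman–Rachford ratio.

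Our second result shows that $\rho$ cannot be improved. Let $n$ be large and $n\rho^{2s}\ge\log^9n$. Then every deterministic method that accesses the Hessian only through $s$ nonsingular linear systems misclassifies at least $n\rho^{2s}/\log^7n$ constraints on some problem of the class. In particular, no choice of transformation or scaling rule makes the worst-case number of PDNR steps independent of the size.

The analysis of the method starts from the nonexpansiveness of the Cayley transform, as in Refs. 6–8. Alternating a linear solve with a coordinatewise update of weights resembles expectation propagation (Ref. 12). The lower bound uses the resisting oracle of Nemirovsky and Yudin (Ref. 13), in which each query uncovers one link of a chain; see Ref. 14 for proximal oracles. The new ingredients are the scalar update in Lemma 3.3 and the construction of links that keep every coordinate nondegenerate in Lemma 5.2.

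Section 2 defines the problems and the methods. Section 3 introduces rescaled coordinates, and Section 4 describes the method and proves its rate. Sections 5 and 6 contain the lower bound. Section 7 draws the consequences for the hot start, and Section 8 lists open questions.

## 2. Problem Class and Basic Assumptions

Let $Q$ be a symmetric $n\times n$ matrix and let $c\in\mathbb R^n$. We consider the problem

$$x^*=\operatorname{argmin}\{f(x)=\tfrac12x^TQx+c^Tx \mid x_i\ge0,\ i=1,\dots,n\}.\tag{1}$$

Its Karush-Kuhn-Tucker (KKT) conditions state that $\lambda^*=Qx^*+c$ and that each pair $\pi_i^*=(x_i^*,\lambda_i^*)$ lies on the complementarity curve

$$\bar\Gamma=\{(x,\lambda)\in\mathbb R^2_+ : x\lambda=0\}.$$

We fix six parameters

$$0<\mu<L,\qquad 0<a_0<a_1,\qquad 0<b_0<b_1.$$

The class $\mathcal Q_n$ consists of the problems (1) that satisfy two assumptions.

(A) The eigenvalues of $Q$ lie in $[\mu,L]$.

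(B) Each $\pi_i^*$ lies in $\Gamma=\Gamma_1\cup\Gamma_2$, where $\Gamma_1=[a_0,a_1]\times\{0\}$ and $\Gamma_2=\{0\}\times[b_0,b_1]$.

The constraint gradients are orthonormal, so the standard second-order optimality conditions hold with constants independent of $n$. The active set is $I^*=\{i:x_i^*=0\}$. Unmarked norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $e=(1,\dots,1)$.

Put

$$\kappa=L/\mu,\qquad \theta=\max\{a_1/a_0,\ b_1/b_0\},\qquad \chi(\sigma)=\frac{L+\sigma}{\mu+\sigma}.$$

The function $\chi$ decreases from $\chi(0)=\kappa$ to $\chi(\infty)=1$. We define

$$K_1=\frac{\kappa}{\chi(b_1/a_0)},\quad K_2=\chi(b_0/a_1),\quad K=\max\{K_1,K_2\},\quad \rho=\frac{\sqrt K-1}{\sqrt K+1}.\tag{2}$$

Since $K_1,K_2<\kappa$ and $K_1K_2>\kappa$, we have $\sqrt\kappa<K<\kappa$.

**Definition 2.1.** A *Newton-type method* is a deterministic procedure that knows $n$, $c$, and the six parameters, and learns about $Q$ only as follows. At each step, it chooses real $n\times n$ matrices $G,H$ and a vector $r$, and it receives the pair $(d,Qd)$, where

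$$(G+HQ)d=r.\tag{3}$$

The choices may depend in any way on the earlier answers. The method must be well defined: on every problem in $\mathcal Q_n$, all of its systems are nonsingular. Arithmetic is exact, and only the systems (3) are counted.

The choice $G=I$, $H=0$ gives a gradient evaluation. For problem (1), the PDNR system (18) of Ref. 1 reads, in the notation of that paper,

$$\big(Q-k\Psi''(kx)\Lambda\big)\Delta x=\bar\lambda-(Qx+c).$$

This has the form (3), as does the path-following system (47) of Ref. 1. The answer $Q\Delta x$ determines $f$ and $\nabla f$ along the search line, so line searches and merit function tests are free. Hence $s$ PDNR steps use at most $s+1$ systems, including one for the initial gradient. The usual interior-point, semismooth Newton, and splitting steps also have the form (3).

## 3. Rescaled Coordinates and Their Properties

For $\pi=(x,\lambda)\in\mathbb R^2$ and $w\in\mathbb R$, we define the linear forms

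$$u(\pi)=\lambda-\mu x,\qquad v(\pi)=Lx-\lambda,$$

$$y_w=e^{-w}v+e^{w}u,\qquad z_w=e^{-w}v-e^{w}u.$$

The pair $(y_w,z_w)$ is a coordinate system in the plane, and $y_w^2-z_w^2=4uv$. Explicitly,

$$y_w=(Le^{-w}-\mu e^{w})x+2\lambda\sinh w,\qquad z_w=(Le^{-w}+\mu e^{w})x-2\lambda\cosh w.\tag{4}$$

Thus $z_w$ maps $\bar\Gamma$ bijectively onto $\mathbb R$. It is negative on $\Gamma_2$ and positive on $\Gamma_1$.

The first lemma allows a different parameter for every constraint.

**Lemma 3.1.** If (A) holds, then for all $d\in\mathbb R^n$ and all real $w_1,\dots,w_n$,

$$\sum_i z_{w_i}(d_i,(Qd)_i)^2\le\sum_i y_{w_i}(d_i,(Qd)_i)^2.$$

**Proof.** The right side minus the left side is $4d^T(Q-\mu I)(LI-Q)d\ge0$. □

Next, we consider the secants of $\bar\Gamma$. The difference $\pi-\pi'$ of two distinct points of $\bar\Gamma$ is a multiple of $(1,-\sigma)$ with $\sigma\ge0$, or a multiple of $(0,1)$, in which case we set $\sigma=\infty$. We call $t=\frac12\log\chi(\sigma)$ the *parameter of the secant*.

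For some $\ell\ne0$, we have $v(\pi-\pi')=\ell e^{t}$ and $u(\pi-\pi')=-\ell e^{-t}$. Therefore,

$$y_w(\pi-\pi')=2\ell\sinh(t-w),\qquad z_w(\pi-\pi')=2\ell\cosh(t-w).\tag{5}$$

Let $\pi\in\Gamma$. If $\pi'\in\Gamma_1$, then $\sigma\le b_1/a_0$. If $\pi'\in\Gamma_2$, then $\sigma\ge b_0/a_1$. So $\pi'\in\Gamma_j$ implies $t\in J_j$, where

$$J_1=\big[\tfrac12\log(\kappa/K_1),\ \tfrac12\log\kappa\big],\qquad J_2=\big[0,\ \tfrac12\log K_2\big].$$

The half-length $h_j=\frac14\log K_j$ of $J_j$ satisfies $\tanh h_j\le\rho$.

By (5), if $w$ is the midpoint of $J_j$, then $|y_w|\le\rho|z_w|$ on these secants. The next lemma obtains the same ratio from any $w$, by changing the parameter in $y$.

**Lemma 3.2.** Let $J=[\bar t-h,\bar t+h]$ with $h>0$, and let $F(t)=\operatorname{arsinh}(\tanh h\,\cosh t)$. For $w\in\mathbb R$, put

$$w_J=\max\{\bar t-h,\ \bar t+h-F(\bar t+h-w)\}.$$

Then $w_J\in J$ and

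$$|\sinh(t-w_J)|\le\tanh h\,\cosh(t-w),\qquad t\in J.\tag{6}$$

**Proof.** We may take $\bar t=0$. The function $F$ is positive and even, and $F(h)=h$. With $\tau=\tanh h$,

$$F''(t)=\tau(1+\tau^2)\cosh t\,(1+\tau^2\cosh^2t)^{-3/2}>0.$$

Hence $F(h-w)+F(h+w)\ge2h$. It follows that

$$0\le h-w_J\le F(h-w),\qquad 0\le h+w_J\le F(h+w).$$

These inequalities give $w_J\in J$ and prove (6) at $t=\pm h$. The two functions

$$e^t\,[\tau\cosh(t-w)\pm\sinh(t-w_J)]$$

are affine in $e^{2t}$ and nonnegative at both ends of $J$. So they are nonnegative on $J$. □

The set $\Gamma$ has a gap, and rounding to the nearest point of $\Gamma$ can increase the error. Inside the gap, we interpolate between two affine functions instead.

**Lemma 3.3.** For any $(w,\zeta)\in\mathbb R^2$, one can compute $w^+\in[0,\frac12\log\kappa]$ and $\eta^+\in\mathbb R$, with a bounded number of elementary function evaluations, such that

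$$|y_{w^+}(\pi)-\eta^+|\le\rho\,|z_w(\pi)-\zeta|,\qquad \pi\in\Gamma.\tag{7}$$

**Proof.** The gap between the intervals $z_w(\Gamma_2)$ and $z_w(\Gamma_1)$ is $(\zeta',\zeta'')$, where

$$\zeta'=z_w(0,b_0),\qquad \zeta''=z_w(a_0,0).$$

*Case 1.* Let $\zeta\notin(\zeta',\zeta'')$. Choose $\bar\pi\in\Gamma$ with $z_w(\bar\pi)$ nearest to $\zeta$, say $\bar\pi\in\Gamma_j$. Either $z_w(\bar\pi)=\zeta$, or $\zeta$ lies outside the convex hull of $z_w(\Gamma)$. In both situations,

$$|z_w(\pi-\bar\pi)|\le|z_w(\pi)-\zeta|,\qquad\pi\in\Gamma.$$

Set $w^+=w_{J_j}$ and $\eta^+=y_{w^+}(\bar\pi)$. By (5) and (6),

$$|y_{w^+}(\pi-\bar\pi)|\le\rho\,|z_w(\pi-\bar\pi)|,\qquad\pi\in\Gamma,$$

which proves (7).

*Case 2.* Let $\zeta=(1-\tau)\zeta'+\tau\zeta''$ with $0<\tau<1$. Let $(w',\eta')$ and $(w'',\eta'')$ be the pairs that Case 1 assigns to $\zeta'$ and $\zeta''$. Put

$$\alpha=(1-\tau)e^{w'}+\tau e^{w''},\qquad \beta=(1-\tau)e^{-w'}+\tau e^{-w''},$$

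$$w^+=\tfrac12\log(\alpha/\beta),\qquad \eta^+=\big((1-\tau)\eta'+\tau\eta''\big)/\sqrt{\alpha\beta}.$$

Then $w^+$ lies between $w'$ and $w''$, and $\alpha\beta\ge1$ by the Cauchy-Schwarz inequality. Moreover,

$$\sqrt{\alpha\beta}\,(y_{w^+}-\eta^+)=(1-\tau)(y_{w'}-\eta')+\tau(y_{w''}-\eta'').$$

For $\pi\in\Gamma$, the numbers $z_w(\pi)-\zeta'$ and $z_w(\pi)-\zeta''$ never have opposite signs. Therefore,

$$|y_{w^+}(\pi)-\eta^+|\le\rho\big[(1-\tau)|z_w(\pi)-\zeta'|+\tau|z_w(\pi)-\zeta''|\big]=\rho\,|z_w(\pi)-\zeta|.\qquad\square$$

## 4. Primal-Dual Method with Individual Scaling Parameters

Let $u_0=b_0+\mu a_0$ and $v_0=b_0+La_0$. The method keeps a pair $(w_i,\eta_i)$ for each constraint.

**Step 1.** Set $s:=1$. For all $i$, set $w_i:=\frac12\log(v_0/u_0)$ and $\eta_i:=y_{w_i}(a_0,0)$.

**Step 2.** Find $(x,\lambda)$ from the primal-dual system

$$\lambda=Qx+c,\qquad y_{w_i}(x_i,\lambda_i)=\eta_i,\quad i=1,\dots,n.\tag{8}$$

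**Step 3.** Set $\zeta_i:=z_{w_i}(x_i,\lambda_i)$ and

$$I_s:=\{i: 2\zeta_i<z_{w_i}(0,b_0)+z_{w_i}(a_0,0)\}.$$

**Step 4.** If $\theta^2n\rho^{2(s-1)}<1$, go to Step 6.

**Step 5.** Replace each $(w_i,\eta_i)$ by the pair that Lemma 3.3 assigns to $(w_i,\zeta_i)$. Set $s:=s+1$ and go to Step 2.

**Step 6.** Solve the system $x_i=0$ for $i\in I_s$ and $(Qx+c)_i=0$ for $i\notin I_s$. Output $x$ and $Qx+c$.

All $w_i$ stay in $[0,\frac12\log\kappa]$. So, by (4), the system (8) has the form (3) with nonnegative diagonal $G$ and $H$. For $w_i>0$, its $i$th equation reads $\lambda_i=\bar\lambda_i-k_ix_i$ with known $\bar\lambda_i$ and $k_i\ge0$. This has the form of a linearized multiplier update with its own scaling parameter.

The system (8) is nonsingular. Indeed, a solution of the homogeneous system has all $y_{w_i}=0$, and hence all $z_{w_i}=0$ by Lemma 3.1. The system in Step 6 is nonsingular because $Q$ is positive definite.

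**Theorem 4.1.** For every $n\ge1$ and every problem in $\mathcal Q_n$:

(i) the set $I_s$ differs from $I^*$ in at most $\theta^2n\rho^{2(s-1)}$ indices;

(ii) the method returns $(x^*,\lambda^*)$ after at most $3+\dfrac{\log(\theta^2n)}{2\log(1/\rho)}$ linear systems.

**Proof.** With the values available in Step 3 of iteration $s$, let

$$Y_s=\sum_i\big(y_{w_i}(\pi_i^*)-\eta_i\big)^2,\qquad Z_s=\sum_i\big(z_{w_i}(\pi_i^*)-\zeta_i\big)^2.$$

Lemma 3.1 with $d=x^*-x$ gives $Z_s\le Y_s$. Lemma 3.3 and (B) give $Y_{s+1}\le\rho^2Z_s$.

On the vector $\pi_i^*-(a_0,0)$, we have $uv\le0$, $|u|\le\theta u_0$, and $|v|\le\theta v_0$. With the initial $w_i$, each term of $Y_1$ is therefore at most $\theta^2u_0v_0$. Thus,

$$Z_s\le\theta^2n\rho^{2(s-1)}u_0v_0.$$

For every $w$, the gap between $z_w(\Gamma_2)$ and $z_w(\Gamma_1)$ has length

$$e^{-w}v_0+e^wu_0\ge2\sqrt{u_0v_0}.$$

Step 3 compares $\zeta_i$ with the midpoint of this gap. So each misclassified index contributes at least $u_0v_0$ to $Z_s$, which proves (i).

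When the test in Step 4 succeeds, $I_s=I^*$, and Step 6 returns the solution. The test succeeds for some $s\le2+\log(\theta^2n)/(2\log(1/\rho))$, which proves (ii). □

## 5. Equivalent Problem and Construction of One Block

In Sections 5 and 6, $n$ is large and $\delta=1/\log n$. All constants, including those in $\mathcal O(\cdot)$ and the threshold for $n$, depend only on the six parameters.

We choose two points of $\Gamma$ whose secant is nearly extreme.

- If $K=K_1$, let $\pi^0=(a_0+\delta,0)$, $\pi^1=(0,b_1-\delta)$, and $t_0=\frac12\log\kappa$.
- Otherwise, let $\pi^0=(0,b_0+\delta)$, $\pi^1=(a_1-\delta,0)$, and $t_0=0$.

In both cases, $t_0$ is the parameter of the secants inside the segment that contains $\pi^0$. Let $t_1$ be the parameter of $\pi^1-\pi^0$. We fix

$$w=(t_0+t_1)/2,\qquad \rho_\delta=\tanh(|t_0-t_1|/2)=\rho+\mathcal O(\delta),$$

and use the affine coordinates

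$$y=y_w(\pi-\pi^0),\qquad z=\pm z_w(\pi-\pi^0).\tag{9}$$

The sign is $+$ in the first case and $-$ in the second.

By (5), $\bar\Gamma$ is the graph $y=\Phi(z)$ of a 1-Lipschitz function on $\mathbb R$. The point $\pi^1$ has $z=-D$, where $D$ lies between two positive constants. Let $\omega=2\min\{1,\sqrt{\mu L}\}$, which bounds from below the moduli of both coefficients of $z_w$ in (4). Then (5) gives

$$\Phi(z)=\rho_\delta z\ \text{ for }|z|\le\omega\delta,\qquad \Phi(-D)=\rho_\delta D.\tag{10}$$

We call a number $z$ *unswitched* if $|z|\le\omega\delta$ and *switched* if $|z+D|\le\omega\delta$. Unswitched numbers give points on the segment of $\Gamma$ that contains $\pi^0$. Switched numbers give points on the other segment. We apply (9) and $\Phi$ to vectors componentwise.

**Lemma 5.1.** For each $z^0\in\mathbb R^n$, there is $c\in\mathbb R^n$ with the following property. To every symmetric $R$ with $\|R\|\le1$ and $Re=Rz^0=0$, there corresponds a matrix $Q$ satisfying (A) such that:

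(i) the equation $\lambda=Qx+c$ is equivalent, in the coordinates (9), to $z=z^0+Ry$;

(ii) an invertible change of the unknown turns (3) into $(G'+H'R)y=r$, where $G',H'$ do not depend on $R$, and the answer $(d,Qd)$ is a fixed linear function of $(y,Ry)$.

**Proof.** On $[\mu,L]$, the linear fractional function

$$q\mapsto\pm z_w(1,q)/y_w(1,q)$$

has a positive denominator, and its values at the two ends are $1$ and $-1$ in some order. So it maps $[\mu,L]$ bijectively onto $[-1,1]$. We define $Q$ by applying the inverse function to the eigenvalues of $R$.

Checking on eigenvectors, we see that the linear part of (9) maps $\{(d,Qd)\}$ bijectively onto $\{(y,Ry)\}$. This proves (ii).

Let $(x^0,\lambda^0)$ be the point with $y=0$ and $z=z^0$. Then $x^0\in\operatorname{span}\{e,z^0\}$. Hence $Qx^0=q_0x^0$, where $q_0$ corresponds to the eigenvalue $0$ of $R$. The vector $c=\lambda^0-q_0x^0$ does not depend on $R$. The equation $\lambda=Qx+c$ becomes $\lambda-\lambda^0=Q(x-x^0)$, which proves (i). □

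The next lemma supplies one link of the chain. In its application, $W$ contains the directions explored so far, and $Sz$ is the new direction that the current Newton system can reveal.

**Lemma 5.2.** There is a constant $C$ such that the following holds for large $n$. Let $W\subset\mathbb R^m$ be a subspace with $\dim W\le\delta^{-2}$, and let $S$ be any $m\times m$ matrix. Let

$$\delta^{-2}/m\le p\le\delta^5,\qquad \Lambda=D\sqrt{2pm}.$$

Then there is $z\in W^\perp$ such that:

(i) every component of $z$ is unswitched or switched, and at least $pm/2$ are switched;

(ii) $\|z\|\le(1+C\delta)\Lambda$;

(iii) $\operatorname{dist}\big(\Phi(z),\,W+\operatorname{span}\{z,Sz\}\big)\ge(1-C\delta)\rho\Lambda$.

**Proof.** We choose a random vector and project it onto $W^\perp$.

*The random vector.* Let

$$\alpha=\frac{pD}{1-p},\qquad \beta=\frac{D\sqrt{p(1-2p)}}{1-p},\qquad \nu=D\sqrt{2p}.$$

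Then $(1-p)(\alpha^2+\beta^2)=pD^2$, $\beta\ge\nu/2$, and $\Lambda=\nu\sqrt m$.

Let $\xi_1,\dots,\xi_m$ be independent. Each equals $-D$ with probability $p$, and $\alpha+\beta$ or $\alpha-\beta$ with probability $(1-p)/2$ each. Since $|\alpha\pm\beta|=\mathcal O(\delta^{5/2})$, formula (10) applies to all three values. We obtain

$$|\xi_i|\le D,\quad |\Phi(\xi_i)|=\rho_\delta|\xi_i|,\quad \mathbb E\xi_i=0,\quad \mathbb E\xi_i^2=\nu^2,\quad \mathbb E\,\xi_i\Phi(\xi_i)=0.$$

Put $\varphi=\Phi(\xi)-\mathbb E\Phi(\xi)$. Then

$$\mathbb E\varphi_i^2\le\nu^2,\qquad \mathbb E\varphi_i\xi_i=0,\qquad \|\mathbb E\Phi(\xi)\|=2\rho_\delta pD\sqrt m\le\sqrt{2p}\,\Lambda.$$

Let $W'=W+SW$, and let $P$ be the orthogonal projector onto $W'^\perp$. It is nonzero, because $m\ge\delta^{-7}>2\delta^{-2}\ge\dim W'$. Choose the scalar $\tau$ so that

$$T=P(S-\tau I)$$

has trace zero.

*Second moments.* The products $\varphi_i\xi_j$, $1\le i,j\le m$, have mean zero and are pairwise uncorrelated. So, for every matrix $X$,

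$$\mathbb E(\varphi^TX\xi)^2\le D^2\nu^2\|X\|_F^2.$$

Since $\operatorname{tr}T=0$ and $2\nu^2\le D^2$, we also have

$$\mathbb E(\xi^TT\xi)^2=\sum_iT_{ii}^2\operatorname{Var}(\xi_i^2)+\nu^4\sum_{i<j}(T_{ij}+T_{ji})^2\le D^2\nu^2\|T\|_F^2.$$

Let $\mathcal F=\{i:\xi_i=-D\}$. These estimates and independence bound the root mean squares of seven quantities.

| Quantity | Bound on the root mean square |
|---|---|
| $\#\mathcal F-pm$ | $\sqrt{pm}$ |
| $\lVert\xi\rVert^2-\Lambda^2$ and $\varphi^TP\xi$ | $D\Lambda$ |
| $\lVert(I-P)\xi\rVert$ and $\lVert(I-P)\varphi\rVert$ | $\sqrt2\,\nu/\delta$ |
| $\varphi^TT\xi$ and $\xi^TT\xi$ | $D\nu\lVert T\rVert_F$ |

By the Markov inequality, with probability at least $1-7/225$, none of them exceeds 15 times its bound in modulus.

*A lower bound for $\|T\xi\|$.* Let $T_i$ be the columns of $T$. With probability at least $1-2p\ge1/2$,

$$\sum_{i\notin\mathcal F}\|T_i\|^2\ge\|T\|_F^2/2.$$

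Given $\mathcal F$, the vector $T\xi$ is a fixed vector plus $\beta\sum_{i\notin\mathcal F}\varepsilon_iT_i$, with independent random signs $\varepsilon_i$. Expanding the square shows that, conditionally,

$$\mathbb E\|T\xi\|^2\ge\beta^2\sum_{i\notin\mathcal F}\|T_i\|^2,\qquad \mathbb E\|T\xi\|^4\le3(\mathbb E\|T\xi\|^2)^2.$$

The Paley-Zygmund inequality states that $\mathbb P(Y\ge\frac12\mathbb EY)\ge(\mathbb EY)^2/(4\mathbb EY^2)$ for a nonzero random variable $Y\ge0$. Hence, with probability at least $1/24$,

$$\|T\xi\|\ge\beta\|T\|_F/2\ge\nu\|T\|_F/4.\tag{11}$$

Since $1/24>7/225$, some realization satisfies (11) and all seven bounds. We fix it.

*The projection.* Let $z$ be the projection of $\xi$ onto $W^\perp$. Then

$$\|z-\xi\|\le\|(I-P)\xi\|=\mathcal O(\delta^{3/2}).$$

Together with $\#\mathcal F\ge pm-15\sqrt{pm}$, this proves (i). Next, $1/\Lambda=\mathcal O(\delta)$, so both $\|\xi\|$ and $\|P\xi\|$ equal $(1+\mathcal O(\delta))\Lambda$. This proves (ii).

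For (iii), note that

$$W+\operatorname{span}\{z,Sz\}\subset W'':=W'\oplus\operatorname{span}\{P\xi,T\xi\}.$$

Consider the unit vectors along $P\xi$ and $T\xi$, omitting the second if $T=0$. Both are orthogonal to $W'$. By the table and (11), their mutual inner product is $\mathcal O(1/\Lambda)$, and each has inner product $\mathcal O(1)$ with $\varphi$. Also, $\|(I-P)\varphi\|=\mathcal O(1)$. So the projection of $\varphi$ onto $W''$ has norm $\mathcal O(1)=\mathcal O(\delta\Lambda)$.

Both $\Phi(z)$ and $\varphi$ are within $\mathcal O(\delta\Lambda)$ of $\Phi(\xi)$, whose norm is $\rho_\delta\|\xi\|$. Therefore,

$$\operatorname{dist}(\Phi(z),W'')\ge\rho_\delta\|\xi\|-\mathcal O(\delta\Lambda)\ge(1-C\delta)\rho\Lambda.\qquad\square$$

## 6. Lower Bound for Newton-Type Methods

**Theorem 6.1.** There is $n_0$, depending only on the six parameters, with the following property. Let $n\ge n_0$, and let the integer $s\ge0$ satisfy $n\rho^{2s}\ge\log^9n$. Suppose that a Newton-type method outputs a set of indices after at most $s$ systems. Then, on some problem in $\mathcal Q_n$, this set differs from $I^*$ in at least $n\rho^{2s}/\log^7n$ indices.

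**Proof.** By adding trivial systems, we may assume that exactly $s$ are used. We construct problems $\mathcal P_0,\dots,\mathcal P_{s+1}$ in $\mathcal Q_n$ with a common vector $c$. The method will be unable to distinguish the last two.

*Parameters.* The hypothesis gives $s=\mathcal O(1/\delta)$. Choose disjoint blocks of indices $B_0,\dots,B_{s+1}$, each of size $m=\lfloor n/(s+2)\rfloor$. Vectors on a block are extended by zero. Put

$$\gamma=\rho\,\frac{1-C\delta}{1+C\delta},\qquad p_l=\gamma^{2l}\delta^5,\quad 0\le l\le s+1.$$

Both $(\gamma/\rho)^{2s}$ and $m/(\delta n)$ are bounded below by positive constants. So, for large $n$,

$$p_{s+1}m\ge4\delta^7n\rho^{2s}\ge4\delta^{-2}.\tag{12}$$

Thus every $p_l$ is admissible in Lemma 5.2.

At stage $l$, we apply that lemma on $B_l$ with $p=p_l$, a subspace $W_l$, and a matrix $S_l$ specified below. It gives a vector $z^l$. Let $y^l=\Phi(z^l)$, and let $g^l$ be the component of $y^l$ orthogonal to $W_l+\operatorname{span}\{z^l,S_lz^l\}$. These three vectors are supported on $B_l$. By the choice of $\gamma$,

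$$g^l\perp z^l,\qquad (g^l)^Ty^l=\|g^l\|^2,\qquad 0<\|z^l\|\le\|g^{l-1}\|\ \ (l\ge1).\tag{13}$$

*The matrices.* The planes

$$E_l=\operatorname{span}\{g^{l-1},z^l\},\qquad l\ge1,$$

are mutually orthogonal. By (13), the projection $h^l$ of $y^{l-1}+y^l$ onto $E_l$ is $g^{l-1}$ plus a multiple of $z^l$. Hence $\|h^l\|\ge\|z^l\|$.

Take the reflection of $E_l$ that sends the direction of $h^l$ to that of $z^l$. Multiply it by $\|z^l\|/\|h^l\|$ and extend it by zero on $E_l^\perp$. The resulting symmetric matrix $A_l$ satisfies

$$\|A_l\|\le1,\qquad A_l(y^{l-1}+y^l)=z^l,\qquad A_ly^j=0\ \text{ for }j\ne l-1,l.$$

Let $R_0=0$ and $R_l=A_1+\dots+A_l$. Then $\|R_l\|\le1$, $R_lz^0=0$, and

$$z^0+\dots+z^l=z^0+R_l\,\Phi(z^0+\dots+z^l).\tag{14}$$

Each $W_l$ will contain the restriction of $e$ to $B_l$, so that $R_le=0$. Let $\mathcal P_l$ be the problem that Lemma 5.1 assigns to $z^0$ and $R_l$. By (14), its KKT point has the coordinate vector $z=z^0+\dots+z^l$. All components of this vector are unswitched or switched. Hence $\mathcal P_l\in\mathcal Q_n$.

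*Choice of $W_l$ and $S_l$.* Set $V_0=\operatorname{span}\{e\}$. Let $W_0$ be its restriction to $B_0$, and let $S_0=0$. This determines $z^0$, $c$, and $\mathcal P_0$.

For $1\le l\le s$, run the method on $\mathcal P_{l-1}$. By Lemma 5.1, its $l$th system has the form $(G'+H'R)y=r$ with $R=R_{l-1}$. The matrix $M=G'+H'R_{l-1}$ is nonsingular, because the method is well defined. Put

$$V_l'=V_{l-1}+\operatorname{span}\{M^{-1}r,\ M^{-1}H'g^{l-1}\}.$$

Let $W_l$ consist of the restrictions to $B_l$ of the vectors in $V_l'$. Let $S_l$ be the principal submatrix of $M^{-1}H'$ on $B_l$. After $z^l$ is chosen, put

$$V_l=V_l'+\operatorname{span}\{M^{-1}H'z^l\}.$$

For the last stage, let $W_{s+1}$ be the restriction of $V_s$ to $B_{s+1}$, and let $S_{s+1}=0$. All these subspaces have dimension at most $3s+1\le\delta^{-2}$, as Lemma 5.2 requires.

The restriction of $V_l$ to $B_l$ is $W_l+\operatorname{span}\{S_lz^l\}$, so $g^l\perp V_l$. Also $z^{l+1}\perp V_l$, because $z^{l+1}\perp W_{l+1}$. Since the spaces $V_l$ increase, $E_j\perp V_l$ for every $j>l$. Therefore,

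$$R_j=R_l\ \text{ on }V_l,\qquad j\ge l.\tag{15}$$

*The answers do not change.* We claim that the first $l$ answers are the same on all problems $\mathcal P_j$ with $j\ge l$. This is trivial for $l=0$.

Suppose that it holds for $l-1$. Then the method chooses the same data $G',H',r$ for its $l$th system on all $\mathcal P_j$ with $j\ge l-1$. On $\mathcal P_l$, the solution satisfies

$$y=M^{-1}r-M^{-1}H'A_ly.$$

Since $A_ly\in E_l$, we obtain $y\in V_l$. By (15), $R_jy=R_ly$ for $j\ge l$. So $y$ also solves the $l$th system on $\mathcal P_j$. That system is nonsingular, so it has the same answer. This proves the claim.

Thus the method returns the same set on $\mathcal P_s$ and $\mathcal P_{s+1}$. Their active sets differ at all switched components of $z^{s+1}$, and there are at least $p_{s+1}m/2$ of these. On one of the two problems, the output is wrong in at least $p_{s+1}m/4$ indices. Inequality (12) completes the proof. □

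## 7. Complexity of Reaching the Hot Start

If $\|x-x^*\|_\infty<a_0/2$, then

$$I^*=\{i:x_i<a_0/2\},\tag{16}$$

and one more linear system gives the exact solution. So the problems in $\mathcal Q_n$ have a hot start region whose radius does not depend on $n$.

Let $N(n)$ be the least number of systems with which some Newton-type method reaches this region on every problem in $\mathcal Q_n$.

**Theorem 7.1.** Let the six parameters be fixed and let $\rho$ be given by (2). For all sufficiently large $n$,

$$\frac{\log n-9\log\log n}{2\log(1/\rho)}\ \le\ N(n)\ \le\ \frac{\log n+2\log\theta}{2\log(1/\rho)}+3.\tag{17}$$

The same bounds hold for identifying $I^*$ and for finding $(x^*,\lambda^*)$ exactly.

**Proof.** Theorem 4.1 gives the upper bound for all three tasks. By (16), each task yields $I^*$. If $s$ does not exceed the left side of (17), then $n\rho^{2s}\ge\log^9n$. By Theorem 6.1, $s$ systems do not suffice to find $I^*$. □

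The lower bound, decreased by one, applies to the number of Newton steps of any PDNR variant that satisfies Definition 2.1. The transformation, the scaling rule, and the merit function may all depend on $n$. So the size independence observed in Ref. 1 cannot become a worst-case theorem, even under uniform second-order optimality conditions. The unavoidable growth is only logarithmic, which is compatible with nearly constant counts in experiments.

To compare (17) with the earlier estimates, we consider *balanced* intervals:

$$b_0/a_0=\sqrt{\mu L},\qquad a_1/a_0=b_1/b_0=\theta.$$

An example is the class where the spectrum of $Q$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$ and $1\le x_i^*+\lambda_i^*\le\theta$ for all $i$.

**Corollary 7.1.** For balanced intervals,

$$K=\sqrt\kappa\ \frac{1+\theta\sqrt\kappa}{\theta+\sqrt\kappa}<\theta\sqrt\kappa.$$

The method of Section 4 solves every problem in $\mathcal Q_n$ with at most

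$$3+\tfrac14\sqrt\theta\,\kappa^{1/4}\log(\theta^2n)$$

systems. For fixed $\theta$ and $\kappa\to\infty$,

$$\lim_{n\to\infty}\frac{N(n)}{\log n}=\big(\tfrac14+o(1)\big)\sqrt\theta\,\kappa^{1/4}.$$

**Proof.** Substitution in (2) gives the stated value for both $K_1$ and $K_2$. The quantity $\log(1/\rho)=2\operatorname{artanh}K^{-1/2}$ is at least $2K^{-1/2}$, and is asymptotic to it as $K\to\infty$. Now apply Theorems 4.1 and 7.1. □

## 8. Concluding Remarks

On the class $\mathcal Q_n$, the optimal number of Newton systems is determined up to an additive term $\mathcal O(\log\log n)$. Nonnegative diagonal scalings attain it, although the lower bound allows arbitrary matrices $G$ and $H$. The gain over the Peaceman–Rachford ratio comes from assumption (B): as $a_0$ or $b_0$ tends to zero, $K$ tends to $\kappa$.

Three questions remain open.

First, the hard problems depend on the method and generally have dense Hessians. Theorem 6.1 does not cover randomized methods, methods that inspect the entries of $Q$, or classes of sparse problems such as those tested in Ref. 1.

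Second, the method of Section 4 needs the six parameters. We do not know whether the leading coefficient in (17) can be attained without them, and we have not tested the method numerically.

Third, the term $\log\log n$ comes from the use of disjoint blocks with few switched components. It may be possible to replace it by a constant.
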